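# A Short Proof that the Neighbor Correlation Coefficient Estimates R²

Claude

*Autonomous unpublished manuscript*

## Abstract

The neighbor correlation coefficient (*nCor*) of Zhang (2020) orders a sample along a shortest tour through the independent variables, and then correlates consecutive responses. The main theorem about it states that *nCor* converges to the coefficient of determination (R²). We give a short, elementary proof of this theorem with almost sure convergence. The assumptions are an i.i.d. sample, independent variables with any distribution on a cube, a continuous underlying function, and independent additive noise of finite variance. The key step bounds the squared differences and the squared sums of neighboring noise terms from below, after which the parallelogram law supplies the upper bounds. The proof needs no truncation, martingale, or estimate of the largest step of the tour. The further splitting of R² into main effects and interactions holds exactly when their covariances sum to zero, a condition left unstated in the original theorem.

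## Introduction

A basic task in data analysis is to judge how much of the variation of one variable is explained by others, without fitting a model. Consider independent observations $(\mathbf x_{(t)},y_{(t)})$, $1\le t\le N$, of the relationship

$$y=f(\mathbf x)+e=\sum_i g_i(x_i)+\sum_j h_j(\mathbf x_j)+e. \tag{1}$$

Here $\mathbf x=(x_1,\dots,x_M)$, the $g_i$ are main effects, the $h_j$ are interactions among subsets $\mathbf x_j$ of two or more variables, and $e$ is noise. Zhang (2020) proposed to arrange the observations along a solution of the travelling salesman problem (TSP) for the points $\mathbf x_{(t)}$, and to compute the Pearson correlation of consecutive responses. Theorem 3 of that paper asserts that this statistic, *nCor*, tends to $R^2=\mathrm{Var}(f(\mathbf x))/\mathrm{Var}(y)$. It is approached through a lemma stating that, without noise, each difference of neighboring responses tends to zero.

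One line of related work estimates the noise variance from differences of neighboring responses (von Neumann 1941; Rice 1984). Zhang (2021) also takes this view, through the population identity $\mathrm{Var}(\Delta y)=\mathrm{Var}(\Delta f)+2\mathrm{Var}(e)$ and a vanishing mean step length. We use the same decomposition at the level of the sample.

A second line starts from the rank correlation of Chatterjee (2021). Gamboa et al. (2022) used products of consecutive responses to estimate R², and the 2020 preprint of their paper suggested the TSP ordering for several variables. The simplest proofs of almost sure convergence that we know for such statistics are those of Chhaibi, Gamboa, and Pellegrini (2026) and Majumdar (2026, Lemmas 4.3 and 4.4). The first uses Doob decompositions. The second uses a bound on the largest spacing and McDiarmid's inequality. Both concern a one-dimensional independent variable and bounded responses.

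A third line handles several variables through neighborhood graphs (Devroye et al. 2018; Deb, Ghosal, and Sen 2020; Chatterjee, Niu, and Bhattacharya 2026). Theorem 3.1 of Deb, Ghosal, and Sen allows general graphs. For almost sure convergence with the linear kernel, it requires more than eight moments of $y$. For a tour, it also requires that replacing one point change only a bounded number of edges.

These results do not directly give almost sure convergence of *nCor*, because the noise may be unbounded and the optimal tour may be rebuilt whenever a point is added. The proof in this study has three steps. (i) The tour is short on average, so the differences of $f$ are negligible. (ii) The mean squared difference of the noise tends to $2\mathrm{Var}(e)$, by a lower bound used twice. (iii) The triangle inequality combines the two. The device in step (ii) is the only ingredient that we have not seen in the earlier work.

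The next two sections state the theorem and an extension. They are followed by the complete proofs, a comparison with previous arguments, and the conclusion.

## Neighbor correlation coefficient (*nCor*)

Throughout, $(\mathbf x_{(t)},y_{(t)})$, $t\ge1$, are i.i.d. copies of $(\mathbf x,y)$, and $0<\mathrm{Var}(y)<\infty$. The vector $\mathbf x$ has any distribution on $K=[a,b]^M$, $M\ge1$. This includes the uniform coordinates assumed by Zhang (2020).

In this section (1) holds with continuous $f$, $g_i$ and $h_j$, and $e$ is independent of $\mathbf x$ with variance $\sigma^2<\infty$. We take $\mathbb Ee=0$, since a constant can be moved into $f$.

### Reordering bivariate and multivariate data

**Reordering permutation:** For each $N\ge2$, let $n_{(1)},\dots,n_{(N)}$ be a permutation that minimizes the Euclidean tour length

$$\sum_{k=1}^{N}\big|\mathbf x_{(n_{(k+1)})}-\mathbf x_{(n_{(k)})}\big|,\qquad n_{(N+1)}=n_{(1)}. \tag{2}$$

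For $M=1$, increasing order is such a permutation. We also allow the nearest neighbor (NN) route that Zhang uses in practice, which always moves to a closest unvisited point. In both cases, ties are broken by a measurable rule that depends only on $\mathbf x_{(1)},\dots,\mathbf x_{(N)}$.

**Concomitants:** For any variable $w$ that is a function of $(\mathbf x,y)$, such as $y$, $e$ or $f=f(\mathbf x)$, put $w_{[k]}=w_{(n_{(k)})}$ and

$$w'=(w_{[1]},\dots,w_{[N-1]}),\qquad w''=(w_{[2]},\dots,w_{[N]}),\qquad \Delta w=w''-w'.$$

For $u\in\mathbb R^{N-1}$, let $\langle u\rangle$ be the average of its entries and $\|u\|=\langle u^2\rangle^{1/2}$ their root mean square. We write $\mathrm{var}$ and $\mathrm{cov}$ for the corresponding sample variance and covariance.

**Definition 1** (Zhang 2020). *The neighbor correlation coefficient is*

$$nCor(\mathbf x,y)=\frac{\mathrm{cov}(y',y'')}{\sqrt{\mathrm{var}(y')\,\mathrm{var}(y'')}}. \tag{3}$$

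### The limit of *nCor*

The first lemma is deterministic and concerns the signal. The second concerns the noise and uses no geometry. All limits are taken as $N\to\infty$.

**Lemma 1.** *For every continuous $f$ on $K$ and every sequence of points in $K$, $\|\Delta f\|\to0$.*

**Lemma 2.** *If $e$ is independent of $\mathbf x$, with mean zero and variance $\sigma^2<\infty$, then $\|\Delta e\|^2\to2\sigma^2$ almost surely.*

**Theorem 1** (Theorem 3 of Zhang 2020). *Under the assumptions of this section, for the optimal tour and for the NN route, almost surely*

$$\lim_{N\to\infty}nCor(\mathbf x,y)=\frac{\mathrm{Var}(f(\mathbf x))}{\mathrm{Var}(y)}. \tag{4}$$

*This limit equals*

$$\sum_i\frac{\mathrm{Var}(g_i(x_i))}{\mathrm{Var}(y)}+\sum_j\frac{\mathrm{Var}(h_j(\mathbf x_j))}{\mathrm{Var}(y)} \tag{5}$$

*if and only if the covariances between distinct effects sum to zero. In particular, it does so when the effects are uncorrelated.*

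**Remark 1.** Zhang states (5) with no condition on the effects, but one is necessary. For independent uniform variables on $[0,1]$, the effects $g_1=x_1$ and $h=x_1x_2$ have covariance $1/24$, so (5) fails for $f=g_1+h$.

When the coordinates are independent, the usual definition of effects (Hoeffding 1948) satisfies the condition for every $f$. Let $P_i$ average over $x_i$, and for $B\subseteq\{1,\dots,M\}$ put

$$f_B=\prod_{i\in B}(I-P_i)\prod_{i\notin B}P_i\,f.$$

Then $f=\sum_Bf_B$, each $f_B$ depends only on the variables in $B$, and $P_if_B=0$ for $i\in B$. If $B\ne B'$, averaging first over a variable that belongs to only one of the two sets gives $\mathbb E[f_Bf_{B'}]=0$. The constant $f_\emptyset$ can be included in $g_1$.

## *nCor* for general noise and subsets of variables

Zhang (2020) does not specify how the noise is related to $\mathbf x$. Independence is the usual reading, but one may assume only $\mathbb E[e\mid\mathbf x]=0$. This weaker condition also arises when some variables are left out of the reordering. The next theorem covers it, and drops continuity as well. It is not used in the proof of Theorem 1.

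**Theorem 2.** *For any i.i.d. sample with $\mathbf x\in K$ and $0<\mathrm{Var}(y)<\infty$, and for either reordering, almost surely*

$$\lim_{N\to\infty}nCor(\mathbf x,y)=\frac{\mathrm{Var}(\mathbb E[y\mid\mathbf x])}{\mathrm{Var}(y)}. \tag{6}$$

**Remark 2.** In the setting of Theorem 1, suppose that the coordinates are independent and that the effects are defined as in Remark 1. Then $\mathbb E[y\mid x_i]$ equals $g_i(x_i)$ up to a constant. Applying (6) to $(x_i,y)$ gives $nCor(x_i,y)\to\mathrm{Var}(g_i(x_i))/\mathrm{Var}(y)$, which is Zhang's bivariate Theorem 2.

## Theoretical proofs

We use the strong law of large numbers in the following form. If $\mathbb E|w|<\infty$, then almost surely

$$\langle w'\rangle\to\mathbb Ew\quad\text{and}\quad\langle w''\rangle\to\mathbb Ew. \tag{7}$$

Indeed, each of $w'$ and $w''$ lists $w_{(1)},\dots,w_{(N)}$ with one term omitted. That term is $o(N)$, because the strong law gives $w_{(N)}/N\to0$ and hence $\max_{t\le N}|w_{(t)}|/N\to0$.

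### The main theorem

**Proof of Lemma 1.** Let $D$ be the diameter of $K$, and partition $K$ into $m^M$ cells of diameter at most $D/m$. A tour that exhausts one cell after another changes cells at most $m^M$ times. Its length, and therefore the optimal length, is at most $D(N/m+m^M)$. The NN route obeys the same bound, since a step longer than $D/m$ can start only at the last point visited in a cell.

Let $\varepsilon>0$. As $f$ is bounded and uniformly continuous, there is a constant $C$ with $(f(\mathbf u)-f(\mathbf v))^2\le\varepsilon+C|\mathbf u-\mathbf v|$ on $K$. Hence

$$\|\Delta f\|^2\le\varepsilon+CD\,\frac{N/m+m^M}{N-1}.$$

Let $N\to\infty$, then $m\to\infty$, then $\varepsilon\to0$. ∎

**Proof of Lemma 2.** Fix a sign and put $Z_k=(e_{[k+1]}\pm e_{[k]})^2$ for $1\le k\le N-1$. The permutation is independent of the noise, so for each $N$ the $e_{[k]}$ are i.i.d. copies of $e$. Thus $\varphi(s)=\mathbb E\exp(-sZ_k)$, $s\ge0$, depends on neither $k$ nor $N$. By dominated convergence, $\varphi(s)=1-2\sigma^2s+o(s)$ as $s\downarrow0$. Given $c<2\sigma^2$, we can therefore choose $s>0$ with $\rho=\exp(sc)\varphi(s)<1$.

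The $Z_k$ with odd $k$ are independent, and so are those with even $k$. Markov's inequality, followed by the Cauchy–Schwarz inequality between these two groups, gives

$$\mathbb P(\langle Z\rangle\le c)\le\mathbb E\prod_{k=1}^{N-1}\exp\!\big(\tfrac s2(c-Z_k)\big)\le\rho^{(N-1)/2}. \tag{8}$$

This is summable in $N$. By the Borel–Cantelli lemma, with $c\uparrow2\sigma^2$ along a sequence, almost surely

$$\liminf\|e''-e'\|^2\ge2\sigma^2\quad\text{and}\quad\liminf\|e''+e'\|^2\ge2\sigma^2. \tag{9}$$

On the other hand, the parallelogram law and (7) give

$$\|e''-e'\|^2+\|e''+e'\|^2=2\|e'\|^2+2\|e''\|^2\to4\sigma^2. \tag{10}$$

So both terms on the left tend to $2\sigma^2$. ∎

**Proof of Theorem 1.** All limits are almost sure. Since $\Delta y=\Delta f+\Delta e$, the two lemmas and the triangle inequality give $\|\Delta y\|^2\to2\sigma^2$. By (7), $\langle\Delta y\rangle\to0$, and $\mathrm{var}(y')$ and $\mathrm{var}(y'')$ both tend to $\mathrm{Var}(y)>0$. Therefore

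$$\mathrm{cov}(y',y'')=\frac{\mathrm{var}(y')+\mathrm{var}(y'')-\mathrm{var}(\Delta y)}2\to\mathrm{Var}(y)-\sigma^2=\mathrm{Var}(f(\mathbf x)).$$

This proves (4). The assertion about (5) follows by expanding the variance of the sum of the effects. ∎

### The extension

**Proof of Theorem 2.** Put $f(\mathbf x)=\mathbb E[y\mid\mathbf x]$, $e=y-f(\mathbf x)$ and $\sigma^2=\mathbb Ee^2$. We still have $\mathrm{Var}(y)=\mathrm{Var}(f(\mathbf x))+\sigma^2$ and (10). It therefore suffices to establish $\|\Delta f\|\to0$ and (9) almost surely.

For continuous $p$, Lemma 1, the triangle inequality and (7) give

$$\limsup\|\Delta f\|\le2\big(\mathbb E(f(\mathbf x)-p(\mathbf x))^2\big)^{1/2}\quad\text{almost surely}.$$

Continuous functions are dense in $L^2$ of the law of $\mathbf x$, so $\|\Delta f\|\to0$ almost surely.

For (9), fix $s>0$ and define $r$ on $[0,\infty)$ by $\exp(-sz)=1-sz+s\,r(z)$. Then $r$ is increasing, $0\le r(z)\le z$, and $r(z)\to0$ for each $z$ as $s\downarrow0$. With $Z_k$ as before,

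$$r(Z_k)\le r(4e_{[k]}^2)+r(4e_{[k+1]}^2).$$

Put $v=\mathbb E[e^2-r(4e^2)\mid\mathbf x]$, which is integrable. Given $X=(\mathbf x_{(1)},\dots,\mathbf x_{(N)})$, the permutation is fixed and the $e_{[k]}$ are independent with mean zero. Hence

$$\mathbb E[\exp(-sZ_k)\mid X]\le1-s(v_{[k]}+v_{[k+1]})\le\exp\big(-s(v_{[k]}+v_{[k+1]})\big).$$

The two inequalities used in (8), applied conditionally on $X$, now give for every $\varepsilon>0$

$$\mathbb P\big(\langle Z\rangle\le\langle v'\rangle+\langle v''\rangle-\varepsilon\big)\le\exp\big(-s\varepsilon(N-1)/2\big).$$

By the Borel–Cantelli lemma and (7), $\liminf\langle Z\rangle\ge2\mathbb Ev$ almost surely. As $s\downarrow0$ along a sequence, $\mathbb Ev\to\sigma^2$ by dominated convergence. This proves (9). ∎

## Comparative analysis

The proof of Theorem 1 removes three kinds of work from previous arguments. The supplement containing the proofs of Zhang (2020) was not available to us, so that comparison refers to the lemmas stated in the paper.

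(i) **No individual step is estimated.** Lemma 3 of Zhang (2020) concerns every step of the optimal tour, and Majumdar (2026) bounds the largest spacing by a probabilistic argument. Lemma 1 needs only a comparison with one crude tour, a standard idea that goes back at least to Few (1955). In fact, uniform coordinates alone do not make the largest step small. Let $\mathbf x$ be uniform on the squares $(1,2),(2,4),(3,1),(4,3)$ of a $4\times4$ grid on $[0,1]^2$. Both coordinates are uniform, yet any route visiting two of these squares has a step of length at least $1/4$.

(ii) **No martingale or concentration theorem is needed.** Chhaibi, Gamboa, and Pellegrini (2026) and Majumdar (2026) analyze the products $y_{[k]}y_{[k+1]}$, which mix signal and noise. Here the triangle inequality removes the signal first, and the only tail estimate is (8). Its ingredients are classical: the exponential form of Markov's inequality (Chernoff 1952), and the splitting of a sum into independent groups (Hoeffding 1963). The invariance of the law of the noise under reordering is also central for Chhaibi, Gamboa, and Pellegrini. Both 2026 papers allow discontinuous regression functions, and the approximation by continuous functions in Theorem 2 is the standard one, used also by Majumdar.

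(iii) **Unbounded noise costs nothing.** To reach Theorem 1, the arguments for bounded responses would need a truncation step as well as a tour estimate. Lemma 2 could instead be deduced from the complete convergence theorem of Hsu and Robbins (1947), but that would move the work into a harder result. We need neither, because the lower tail of an average of nonnegative i.i.d. variables is exponentially small even when only a mean exists. The upper bound then comes from (10), whose right side depends on the ordering only through its endpoints.

## Conclusion

For i.i.d. data on a cube, with a continuous underlying function and independent noise of finite variance, the almost sure convergence of *nCor* to R² follows from a cell-by-cell tour, one lower tail estimate, and the parallelogram law. The same proof covers the NN route used in computation. With two short additions, it applies to every nonconstant square-integrable response.
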